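# Cross-Validation Inside the Bootstrap: Valid Intervals from a Biased Estimator in Covariate Adjusted Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The coefficients of a covariate adjusted regression can be estimated by averaging local polynomial fits. With a cross-validated bandwidth, the bias of this average typically exceeds its standard error. We show that the bootstrap percentile interval can nevertheless be asymptotically exact, with length of order $n^{-1/2}$, if cross-validation is repeated in each resample over a grid that extends down to the limit of numerical stability. The reason is that duplicated observations force the resamples to undersmooth. Under moment and design conditions, the sign of an explicit constant decides the outcome. If it is negative, the interval is valid whenever $\min(s,q)+\kappa>d/2$. Here $d$ is the dimension of the confounder, $q$ is the degree of the fit, and $s$ and $\kappa\le1$ are the Hölder orders of the coefficient functions and the design. If it is positive, coverage tends to zero for smooth coefficient functions with nonzero leading bias. For one confounder and local linear Epanechnikov fits, four or more folds fall in the first case. Two folds, or folds that keep duplicates together, fall in the second. The results also apply to regression estimators of average treatment effects.

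**Keywords:** Bandwidth selection; Generalized cross-validation; Local polynomial regression; Percentile interval; Undersmoothing; Varying-coefficient models.

## 1. Introduction

Blood pressures, protein concentrations and many other clinical measurements change with body size, and a regression of one on another can mislead until this is allowed for. Covariate adjusted regression (CAR), due to Şentürk and Müller (2005), treats each recorded variable as an underlying variable multiplied by an unknown function of an observed confounder. The underlying coefficients are recovered by fitting a varying coefficient model and averaging the fit. Şentürk and Müller (2006) proved asymptotic normality when the fit is made by binning. Şentürk and Nguyen (2006) found by simulation that local linear fitting gives a much smaller variance. They chose the bandwidth by generalized cross-validation (GCV) and reported bootstrap percentile intervals. In their coverage study the bandwidth was chosen afresh in every resample, and coverage was close to nominal.

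Standard theory suggests that this should not work. The estimator has bias of order $h^2$ and cross-validation gives $h\asymp n^{-1/5}$, so the bias dominates the standard error. For this reason, distribution theory for kernel estimators in CAR assumes an undersmoothed bandwidth (for example, Cui, Guo, Lin and Zhu (2009)). A resample also contains duplicates, so an observation can be used to predict its own copy.

We prove that the second defect can remove the first. When an explicit constant $D^*$ is negative, the resamples select a bandwidth whose windows contain at most of order $\log^2n$ points. Under weak Hölder and moment conditions, the averaged estimator is still asymptotically linear at such a bandwidth and its bias is negligible. The percentile interval then has the correct coverage (Theorem 1). For smooth coefficient functions with nonzero leading bias, the point estimate can at the same time lie outside its own interval with probability tending to one, and coverage tends to zero if $D^*>0$ (Theorem 2). The boundary case $D^*=0$ is not treated.

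It is known that ties make cross-validation undersmooth. Silverman (1986, Section 3.4.3) gave a threshold for this in density estimation, and Steck and Jaakkola (2003) showed that resamples favor complex models. Work on inference has treated the effect as a problem to avoid, by modifying the cross-validation, smoothing the bootstrap or fixing the bandwidth; see Coyle and van der Laan (2018) and the general framework of Tang and Westling (2024). Hall and Kang (2001) found no general first-order gain from reselecting plug-in bandwidths in density estimation. In our setting, keeping duplicates together or fixing the bandwidth can turn a valid interval into one with limiting coverage zero.

The closest results on automatic bias correction are those of Cattaneo and Jansson (2018, 2022). There a nonrandom bandwidth is assumed small enough to remove the smoothing bias. The bootstrap reproduces a remaining leave-in bias, so that the basic interval is valid while Efron's percentile interval can fail. Here the smoothing bias itself is removed, and the roles of the two intervals are reversed. Root-$n$ inference under a condition on the sum of two Hölder orders is available from specially constructed estimators (Robins, Li, Tchetgen and van der Vaart (2008); Liu, Mukherjee, Newey and Robins (2017); Newey and Robins (2018)). We obtain it from an ordinary cross-validated plug-in estimator and the ordinary bootstrap, with no knowledge of either order.

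Section 2 gives the model, and Section 3 the procedure and the two theorems. They are applied to CAR in Section 4 and to treatment effects in Section 5. Conditions and proofs are in the Appendix.

## 2. Covariate Adjusted Regression

The underlying variables satisfy $Y^\circ=\gamma_0+\sum_{j=1}^p\gamma_jX_j^\circ+e$. One observes a confounder $U\in[0,1]^d$ together with
$$Y=\psi(U)Y^\circ,\qquad X_j=\phi_j(U)X_j^\circ .$$
Here $U$, $X^\circ$ and $e$ are independent, $Ee=0$, and $E\psi(U)=E\phi_j(U)=1$. Put $X_0=1$, $\phi_0=1$ and $X=(X_0,\dots,X_p)^T$. Then
$$Y=X^T\beta(U)+\epsilon,\qquad E(\epsilon\mid U,X)=0, \tag{1}$$
where $\beta_j=\gamma_j\psi/\phi_j$ and $\epsilon=\psi(U)e$. If $EX_r\ne0$, then $\gamma_r=E\{X_r\beta_r(U)\}/EX_r$.

Our theorems use only the varying coefficient model (1), from which we have $n$ independent observations. For a fixed $r$ the target is
$$\theta=E\{a\beta_r(U)\}/Ea,\qquad a=X_r\ \text{ or }\ a=1 .$$
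Let $f$ be the density of $U$, and define
$$M(u)=f(u)E(XX^T\mid U=u),\qquad \Sigma(u)=f(u)E(\epsilon^2XX^T\mid U=u),$$
$$\Lambda=\int_{[0,1]^d}\operatorname{tr}\{M(u)^{-1}\Sigma(u)\}\,du,\qquad \rho=(p+1)E\epsilon^2/\Lambda .$$
For homoscedastic errors $\rho=1$. With $\mathbf e_r$ the unit vector for coordinate $r$, the relevant influence function is
$$\ell=\frac{a\{\beta_r(U)-\theta\}+\xi\epsilon}{Ea},\qquad \xi=E(a\mid U)\,\mathbf e_r^T\{E(XX^T\mid U)\}^{-1}X . \tag{2}$$

## 3. Estimation and Inference Procedures

### 3.1. Estimation via local polynomial regression

Fix a kernel $K$ and a degree $q\ge1$. Let $z(t)$ be the vector of monomials in $t\in\mathbb R^d$ of degree at most $q$, and let $\Pi=z(0)^T\otimes I_{p+1}$. For a point $u$, put $t_l=(U_l-u)/h$ and $Z_l=z(t_l)\otimes X_l$. The fit at $u$ from a set $T$ of rows of the data is
$$\hat\beta(u)=\Pi G^{-1}\frac1{|T|h^d}\sum_{l\in T}K(t_l)Z_lY_l,\qquad G=\frac1{|T|h^d}\sum_{l\in T}K(t_l)Z_lZ_l^T. \tag{3}$$
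Using all rows, set
$$\hat\theta(h)=\sum_{k=1}^na_k\hat\beta_r(U_k)\Big/\sum_{k=1}^na_k .$$
For $d=q=1$ and $a=X_r$, this is the estimator of Şentürk and Nguyen (2006).

Let $S=\int zz^TK$, and let $\bar K(t)=z(0)^TS^{-1}z(t)K(t)$ be the equivalent kernel, which integrates to one. Put
$$K_0=\bar K(0),\qquad \tau=K_0^{-1}\int\bar K^2 .$$
Call $K$ *peaked* if $K\le K(0)$ everywhere and $0<K<K(0)$ on a set of positive measure. For a peaked kernel $\tau<1$, because
$$\int\bar K^2<K(0)\int\{z(0)^TS^{-1}z\}^2K=K_0 .$$

### 3.2. Bandwidth selection in the sample and in the resamples

In $V$-fold cross-validation the rows are split, independently of the data, into $V$ folds whose sizes differ by at most one. The criterion is the mean of $\{Y_k-X_k^T\hat\beta(U_k)\}^2$, where each row is predicted from the other folds. Either $V\ge2$ is fixed and $\omega=V/(V-1)$, or $V=n$ (leave-one-out) and $\omega=1$. The GCV criterion (Craven and Wahba (1979)) is the mean squared residual of the full fit divided by $(1-\mathrm{tr}/n)^2$, where $\mathrm{tr}$ is the trace of the hat matrix.

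Let $\eta=1/\log\log n$. The bandwidth is sought in the infinite grid
$$\mathcal H=\{n^{-\delta}c_n^{-j}:j=0,1,2,\dots\},\qquad 1+\eta\le c_n\le2,\quad 0<\delta<\frac1{2q+2+d}.$$
A grid point is *admissible* if every matrix $G$ needed for the criterion and for $\hat\theta(h)$ has smallest eigenvalue at least $\eta$. This stability check is the only lower limit on the search. Let $\hat h$ minimize the criterion over the admissible bandwidths, and put $\hat\theta=\hat\theta(\hat h)$. If no bandwidth is admissible, put $\hat\theta=0$.

Now draw $n$ rows with replacement and apply the same procedure to them, obtaining $h^*$ and $\hat\theta^*$. Let $\hat\theta_{[\alpha]}$ be the $\alpha$-quantile of $\hat\theta^*$ given the data. The percentile interval is
$$\mathcal I=[\hat\theta_{[\alpha/2]},\ \hat\theta_{[1-\alpha/2]}].$$
We also consider *grouped* cross-validation, in which each resampled row inherits the fold of the observation that it copies.

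### 3.3. Coverage of the percentile interval

Define constants $D$ and $D^*$ as follows.

| Selector | Sample, $D$ | Resample, $D^*$ |
|---|---|---|
| $V$-fold or leave-one-out | $\omega\tau$ | $(\omega+1)\tau-2$ |
| Grouped | $\omega\tau$ | $2\omega\tau$ |
| GCV | $\tau-2+2\rho$ | $2\tau-4+2\rho$ |

Lemma 4 shows that, apart from a term free of $h$, the criterion behaves like the squared bias plus $K_0\Lambda D/(nh^d)$. In a resample $D$ is replaced by $D^*$. When $D^*<0$, the criterion therefore rewards small bandwidths. For leave-one-out cross-validation this happens with every peaked kernel, whatever the distribution of the data.

Conditions C1–C5 in the Appendix require moment bounds, a nondegenerate design of Hölder order $\kappa\in(0,1]$, a Hölder continuous $\Sigma$, coefficient functions of Hölder order $s>0$, and a compactly supported kernel.

**Theorem 1.** *Assume C1–C5, $\min(s,q)+\kappa>d/2$ and $D^*<0$. Then, for every $\alpha\in(0,1)$,*
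$$\hat\theta_{[\alpha]}=\theta+\frac1n\sum_{i=1}^n\ell_i+\Phi^{-1}(\alpha)\Big(\frac{E\ell^2}{n}\Big)^{1/2}+o_p(n^{-1/2}),$$
*where $\Phi$ is the standard normal distribution function. Hence $P(\theta\in\mathcal I)\to1-\alpha$, and the bootstrap median is asymptotically linear with influence function $\ell$. The convergence is uniform over distributions that satisfy C1–C4 with the same constants and have $D^*$ below a fixed negative number.*

For the converse, suppose that $s>q+1$ and define the leading bias by
$$B(u)=\sum_{|\mathbf j|=q+1}\frac{\partial^{\mathbf j}\beta(u)}{\mathbf j!}\int t^{\mathbf j}\bar K(t)\,dt,\qquad b=\frac{E\{aB_r(U)\}}{Ea}.$$
When $b\neq0$, call a statistic $\vartheta$ *bias dominated* if $n^{(q+1)/(2q+2+d)}(\vartheta-\theta)/b$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. Such a statistic is not root-$n$ consistent.

**Theorem 2.** *Assume C1–C5, $s>q+1$ and $b\ne0$.*

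*(a) If $D>0$, then $\hat\theta$ is bias dominated.*

*(b) Suppose that $D^*>0$, or that $D>0$ and every resample reuses $\hat h$. Then each $\hat\theta_{[\alpha]}$ is bias dominated, and $P(\theta\in\mathcal I)\to0$.*

*(c) If $D>0>D^*$ and $q+\kappa>d/2$, then*
$$P(\theta\in\mathcal I)\to1-\alpha,\qquad P(\hat\theta\in\mathcal I)\to0,$$
*and the coverage of the basic bootstrap interval $2\hat\theta-\mathcal I$ tends to zero.*

## 4. Application to Covariate Adjusted Regression

**Corollary 1.** *Consider CAR with $d=q=1$, the Epanechnikov kernel and $\theta=\gamma_r$. Let $f$, $\psi$ and the $\phi_j$ be positive and Hölder of order $s$ on $[0,1]$. Let $X^\circ$ have all moments and a nonsingular covariance matrix, and let $EX_r\ne0$ and $0<Ee^4<\infty$. Then*
$$\rho=E\psi^2(U)\Big/\int_0^1\psi^2(u)\,du .$$

*(a) If $s>1/4$, the coverage of $\mathcal I$ tends to $1-\alpha$ for leave-one-out cross-validation, for $V\ge4$ folds, and for GCV with $\rho<6/5$.*

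*(b) If $s>2$ and $E\{X_r\beta_r''(U)\}\ne0$, the coverage tends to zero for two folds, for grouped folds, and for GCV with $\rho>6/5$. Under the same two assumptions, $\hat\theta-\gamma_r$ has exact order $n^{-2/5}$ for any number of folds, and for GCV with $\rho>3/5$.*

*Proof.* Given $U=u$, the vector $X$ has the law of $(1,\phi_1(u)X_1^\circ,\dots,\phi_p(u)X_p^\circ)^T$. This gives C1, and C2 with $\kappa=\min(s,1)$. Since $\epsilon=\psi(U)e$, we have $\Sigma=(Ee^2)\psi^2M$, which gives C3 and the formula for $\rho$. Condition C4 holds for $\beta_j=\gamma_j\psi/\phi_j$. Finally, $\bar K=K$ and $\tau=(3/5)/(3/4)=4/5$. Apply the two theorems. ∎

The two simulation models of Şentürk and Nguyen (2006) have $\rho=1$ for the uniform confounder and $\rho\approx0.88$ for the truncated normal one. In both, $\beta_0''$ is a nonzero constant, so the intercept falls under Theorem 2(c). Their simulations used small samples and a fixed range of bandwidths, which our limit theory does not describe.

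GCV can fail in equally smooth models. If $f(u)=1/2+u$, $\psi(u)\propto\exp(2u)$ and $\gamma_0\ne0$, then $\rho\approx1.27$. The GCV interval for $\gamma_0$ then has limiting coverage zero, whereas the ten-fold interval is asymptotically exact.

## 5. Application to Treatment Effects

Let $p=1$ and let $X_1$ be a binary treatment with propensity $\pi(u)=P(X_1=1\mid U=u)$. Model (1) is then no restriction, and (3) fits the two arms separately with a common bandwidth. Under unconfoundedness, $\theta=E\{a\beta_1(U)\}/Ea$ is the average treatment effect if $a=1$, and the average effect on the treated if $a=X_1$. The estimator is of the type studied by Heckman, Ichimura and Todd (1998).

**Corollary 2.** *Let $f>0$ and $0<\pi<1$ be Hölder of order $\kappa\le1$ on $[0,1]^d$, and assume C3–C5. Use leave-one-out cross-validation, a peaked kernel and $q\ge d/2$. If $s+\kappa>d/2$, the conclusions of Theorem 1 hold for both effects, and $E\ell^2$ is the semiparametric variance bound.*

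*Proof.* Conditions C1 and C2 are immediate. Also $D^*=2\tau-2<0$ and $\min(s,q)+\kappa>d/2$. In (2), $\xi$ equals $(X_1-\pi)/\{\pi(1-\pi)\}$ if $a=1$, and $(X_1-\pi)/(1-\pi)$ if $a=X_1$. These give the efficient influence functions of Hahn (1998). ∎

The threshold $d/2$ is the known limit of root-$n$ estimation for this type of functional. For the mean of a binary outcome missing at random, with outcome regression and propensity of Hölder orders $s$ and $\kappa$, Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) proved the minimax lower bound $n^{-2(s+\kappa)/\{2(s+\kappa)+d\}}$. This is slower than $n^{-1/2}$ when $s+\kappa<d/2$. We make no optimality claim within CAR, which has additional structure.

## 6. Discussion

Şentürk and Nguyen (2006) observed that the first-step smoother affects the second-step estimate. Once the smoother is tuned from the data, the effect is of first order: the kernel and the number of folds can decide whether limiting coverage is nominal or zero. Under our conditions, a safe choice is leave-one-out cross-validation with a peaked kernel, repeated in each resample with duplicates left as they fall. The bootstrap median should then be reported as the point estimate.

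The results have three limitations. The case $D^*=0$ remains open; it includes three Epanechnikov folds, and leave-one-out with a uniform kernel. The proofs use the linearity of $\hat\theta(h)$ in the responses, and so do not cover nonlinear plug-in estimators. Some of our remainder bounds decrease only logarithmically, and finite sample accuracy needs separate study.

## Appendix

Positive constants $c$ and $C$ may change from line to line. On $\mathbb R^d$, $|\cdot|$ is the maximum norm. Note that $|X|\ge1$ and $|a|\le|X|$. We put $f=0$ and $M=\Sigma=0$ outside $[0,1]^d$.

### Technical Conditions

**C1.** The density $f$ is bounded, $M(u)\succeq cI$ on $[0,1]^d$, $|Ea|\ge c$, and $\sup_uE(|X|^m\mid U=u)\le C_m$ for every $m$.

**C2.** Let $\mathcal G$ be the class of functions on $\{1\}\times\mathbb R^p$ with $|g(x)|\le|x|^3$ and $|g(x)-g(x')|\le(|x|+|x'|)^3|x-x'|$. For some $\kappa\in(0,1]$, all $g\in\mathcal G$ and all $u,u'\in[0,1]^d$,
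$$\big|f(u)E\{g(X)\mid U=u\}-f(u')E\{g(X)\mid U=u'\}\big|\le C|u-u'|^\kappa .$$
In particular, $M$ is Hölder of order $\kappa$ on the cube.

**C3.** We have $\sigma^2(U,X):=E(\epsilon^2\mid U,X)\ge c$ and $E(\epsilon^4\mid U,X)\le C$. On the cube, $\Sigma$ is Hölder of some positive order.

**C4.** The function $\beta$ extends to $\mathbb R^d$ with bounded derivatives up to order $\lceil s\rceil-1$, and those of the highest order are Hölder of order $s-\lceil s\rceil+1$.

**C5.** The kernel $K$ is a bounded density supported in $[-1,1]^d$ and bounded away from zero near the origin.

### Preliminary Lemmas

We treat the sample and a resample together, under the joint law of the data, the folds and the resampling. Row $k$ is a copy of observation $I_k$, and a star denotes its values, as in $U_k^*=U_{I_k}$. In the sample $I_k=k$. In a resample the $I_k$ are independent and uniform on $\{1,\dots,n\}$.

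Let $T_k$ be the set of rows used for the fit at row $k$. For GCV and for $\hat\theta(h)$ it consists of all rows. The *plan* $\mathcal P=(I_k,T_k)_{k\le n}$ is independent of the data. Write
$$n_k=|T_k|,\quad w_{ki}=\#\{l\in T_k:I_l=i\},\quad W_i=\#\{k:I_k=i\},\quad \bar W=n^{-1}\sum_iW_i^2 .$$
All moments of $W_i$ are bounded, so $E\max_iW_i\le C_mn^{1/m}$ for every $m$. Put $O_i=(U_i,X_i)$, $N=nh^d$ and $s_1=\min(s,1)$.

We use the Efron–Stein inequality in the following form (Boucheron, Lugosi and Massart (2013), Theorem 3.1). If $F$ is a function of independent variables and $F^{(l)}$ does not depend on the $l$th of them, then $\operatorname{var}F\le\sum_lE(F-F^{(l)})^2$.

**LEMMA 1.** *With probability tending to one, $\bar W\le3$ and $\min_kn_k\ge n/3$. Moreover, with $\mu_k=nn_k^{-2}\sum_iw_{ki}^2$,*
$$\max_k|\mu_k-\mu|=o_p(1),\qquad \sum_kw_{kI_k}/n_k=\nu+o_p(1).$$
*In the sample, $(\mu,\nu)$ is $(\omega,0)$ for cross-validation and $(1,1)$ for GCV. In a resample it is $(\omega+1,1)$ for ordinary cross-validation, $(2\omega,0)$ for grouped cross-validation, and $(2,2)$ for GCV.*

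*Proof.* The claims for the sample are immediate. In a resample, two distinct rows are tied with probability $1/n$. For a fixed set of $n_k$ rows, $\sum_iw_{ki}^2$ therefore has mean $n_k+n_k(n_k-1)/n$. Similarly, $\sum_kw_{kI_k}/n_k$ has mean $1$ for ordinary cross-validation and $2-1/n$ for GCV.

For grouped folds, $w_{kI_k}=0$. Over the observations outside a given fold, $\sum W_i$ and $\sum W_i^2$ have means $n/\omega+O(1)$ and $2n/\omega+O(1)$.

Each of these counts, with $\sum_kw_{kI_k}/n_k$ multiplied by $n$, changes by at most $CW_{I_l}$ when the terms involving row $l$ are deleted. Its variance is thus $O(n)$. For fixed $V$ there are only $V$ training sets. For $V=n$, the counts for each training set differ from those for the full set by at most $2\max_iW_i^2=o_p(n)$. This gives uniformity in $k$. ∎

**LEMMA 2.** *With probability tending to one, no $h\in\mathcal H$ with $N<(\log n)^{1/2}$ is admissible, and every $h\in\mathcal H$ with $N\ge\log^2n$ is admissible.*

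*Proof.* Condition on a plan with $\bar W\le3$ and $\min_k n_k\ge n/3$. By the Cauchy–Schwarz inequality, each $T_k$ contains at least $n/27$ distinct observations.

Define $h_-$ by $nh_-^d=(\log n)^{1/2}$. Among the distinct observations that appear in the rows, count those with no other within distance $h_-$. This count has mean at least
$$cn(1-Ch_-^d)^n=n^{1-o(1)} .$$
Deleting one point changes it by at most $2^d+1$, because a cube of side $2h_-$ contains at most $2^d$ points that are mutually more than $h_-$ apart. Its variance is therefore $O(n)$, and it is positive with probability tending to one. At such an isolated point, $G$ has rank at most one for every $h\le h_-$, and so is singular.

For the second claim, choose $C_0$ so that $f(u)E\{XX^T1(|X|\le C_0)\mid U=u\}\succeq cI$. Condition also on $O_k^*$. Bound the matrix $G$ at row $k$ from below by keeping one copy of each observation $i\ne I_k$ in $T_k$ with $|X_i|\le C_0$. The mean of this lower bound is at least $cI$, since the window contains a full orthant inside the cube. Its entries are sums of independent terms bounded by $C/N$, with total variance at most $C/N$. Bernstein's inequality gives $P\{\lambda_{\min}(G)<c\}\le C\exp(-cN)$. Sum over $k$ and over the $O(\eta^{-1}\log n)$ grid points concerned. ∎

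Let $\mathcal H'=\{h\in\mathcal H:N\ge(\log n)^{1/2}\}$, and from now on take $h\in\mathcal H'$. Let $\mathcal A_h$ be the event that $h$ is admissible and $\min_kn_k\ge n/3$. It depends only on $\mathcal P$ and the $O_i$. For an array $\zeta=(\zeta_k)_{k\le n}$, put
$$\|\zeta\|_m^m=E\Big\{1_{\mathcal A_h}\,n^{-1}\sum_k|\zeta_k|^m\Big\}.$$
We use three terms, with constants that may depend on $m$ but not on $n$ or $h$.

- An array is *tame* if $\|\zeta\|_m\le C\eta^{-C}$ for every $m$.
- An array is *small* if $\|\zeta\|_m\le C\eta^{-C}(h+1/N)^c$ for every $m$.
- A scalar $R(h)$ is *negligible* if $E\{1_{\mathcal A_h}|R(h)|\}\le C\eta^{-C}(h+1/N)^c$.

The product of a tame and a small array is small, and the average of a small array is negligible. Summing geometric series gives
$$\sum_{h\in\mathcal H'}(h+1/N)^c\le C\eta^{-1}(\log n)^{-c/2}.$$
By Markov's inequality and Lemmas 1 and 2, a negligible scalar is therefore $o_p(1)$ uniformly over the admissible bandwidths.

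**LEMMA 3.** *Let $|g_h(o,o')|\le C|x|^C|x'|^C1(|u-u'|\le2h)$, where $o=(u,x)$, and put $\bar g_h(o)=h^{-d}Eg_h(o,O)$. Let the weights $0\le v_{ki}\le W_i^2$ be determined by the plan. Then*
$$N^{-1}\sum_iv_{ki}g_h(O_k^*,O_i)=\Big(n^{-1}\sum_iv_{ki}\Big)\bar g_h(O_k^*)+R_k,$$
*where $n^{-1}\sum_kE|R_k|^m\le C_mN^{-m/2}$ for every $m\ge2$.*

*Proof.* The term $i=I_k$ contributes at most $CW_{I_k}^2|X_k^*|^C/N$ to $R_k$. Given $\mathcal P$ and $O_k^*$, the other terms of $R_k$ are independent and centered. By Rosenthal's inequality, their sum has $m$th absolute moment at most
$$C|X_k^*|^{Cm}N^{-m}\Big\{\Big(h^d\sum_iW_i^4\Big)^{m/2}+h^d\sum_iW_i^{2m}\Big\}.$$
Take expectations and use $N\ge1$. ∎

We record three consequences. First, put
$$L_i=1+N^{-1}\sum_jW_j^2|X_j|^21(|U_j-U_i|\le2h).$$
Then, for every $m$,
$$E\Big\{n^{-1}\sum_iW_i(W_i|X_i|L_i)^m\Big\}\le C_m . \tag{4}$$

Second, let $G_k$ be the matrix in (3) at row $k$. Then $\Delta_k=\|G_k-S\otimes M(U_k^*)\|$ is small. Indeed, Lemma 3 compares $G_k$ with $\int K(t)z(t)z(t)^T\otimes M(U_k^*+ht)\,dt$. This is within $Ch^\kappa$ of $S\otimes M(U_k^*)$ unless $U_k^*$ is within $h$ of the boundary, which has probability $O(h)$. Later applications of Lemma 3 include this same step for evaluating $\bar g_h$.

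Write $t_{ki}=(U_i-U_k^*)/h$, $1_{ki}=1(|t_{ki}|\le1)$ and $Z_{ki}=z(t_{ki})\otimes X_i$. The fit at row $k$ is $\sum_iA_{ki}Y_i$. Its weights and their approximations are
$$A_{ki}=\frac{w_{ki}}{n_kh^d}K(t_{ki})\Pi G_k^{-1}Z_{ki},\qquad A^0_{ki}=\frac{w_{ki}}{n_kh^d}\bar K(t_{ki})M(U_k^*)^{-1}X_i .$$
The second is the first with $G_k$ replaced by $S\otimes M(U_k^*)$. Hence, on $\mathcal A_h$,
$$|A_{ki}|+|A_{ki}^0|\le\frac{CW_i|X_i|1_{ki}}{\eta N},\qquad |A_{ki}-A_{ki}^0|\le\frac{C\Delta_kW_i|X_i|1_{ki}}{\eta N}. \tag{5}$$

Third, let $\mathbf b_k=\sum_iA_{ki}X_i^T\beta(U_i)-\beta(U_k^*)$ be the conditional bias. The fit reproduces polynomials of degree $q$. Taylor's formula, (5) and Lemma 3 therefore show that
$$h^{-s_1}\mathbf b_k\ \text{is tame};\qquad h^{-(q+1)}\mathbf b_k-B(U_k^*)\ \text{is small if } s>q+1. \tag{6}$$
For the second statement, note that $\sum_iA^0_{ki}X_i^Tt_{ki}^{\mathbf j}-I_{p+1}\int t^{\mathbf j}\bar K$ is small, and that the Taylor remainder after degree $q+1$ is $O(h^{\min(s,q+2)})$.

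### Expansion of the Criterion

**LEMMA 4.** *Let $\hat\sigma^2=n^{-1}\sum_iW_i\epsilon_i^2$ and $\mathrm{SB}(h)=n^{-1}\sum_k(X_k^{*T}\mathbf b_k)^2$. Uniformly over admissible $h$, the criterion equals*
$$\hat\sigma^2+\{1+o_p(1)\}\mathrm{SB}(h)+\frac{K_0\Lambda D+o_p(1)}{nh^d},$$
*with $D^*$ in place of $D$ in a resample.*

*Proof.* Define $n\times n$ matrices $\mathbf P=(1\{I_k=i\})$ and $\mathbf C=(c_{ki})$, where $c_{ki}=X_k^{*T}A_{ki}$. Put $\mathbf m=(X_k^{*T}\mathbf b_k)_k$. The residual vector is $(\mathbf P-\mathbf C)\boldsymbol\epsilon-\mathbf m$, so its mean square $Q$ satisfies
$$nQ=n\hat\sigma^2+|\mathbf m|^2-2\mathbf m^T(\mathbf P-\mathbf C)\boldsymbol\epsilon+\boldsymbol\epsilon^T\Gamma\boldsymbol\epsilon,\qquad \Gamma=\mathbf C^T\mathbf C-\mathbf P^T\mathbf C-\mathbf C^T\mathbf P .$$
Conditional moments below are taken given $\mathcal P$ and all the $O_i$.

*Fluctuations.* By (5), the $(i,j)$ entries of $\mathbf C^T\mathbf C$ and $\mathbf P^T\mathbf C$ are bounded on $\mathcal A_h$ by
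$$C\eta^{-2}N^{-1}W_iW_j|X_i||X_j|L_i\,1(|U_i-U_j|\le2h).$$
Squaring, summing and using (4) gives, in the Frobenius norm,
$$E\big\{1_{\mathcal A_h}(\|\mathbf C^T\mathbf C\|_F^2+\|\Gamma\|_F^2)\big\}\le C\eta^{-4}h^{-d}. \tag{7}$$
The conditional variance of $\boldsymbol\epsilon^T\Gamma\boldsymbol\epsilon$ is at most $C\|\Gamma\|_F^2$. Thus $h^d$ times its deviation from its conditional mean is negligible.

In the operator norm, $\|\mathbf C\|^2\le\|\mathbf C^T\mathbf C\|_F$ and $\|\mathbf P\|^2=\max_iW_i$. Since $h\le n^{-\delta}$, (7) gives
$$E\{1_{\mathcal A_h}\|\mathbf P-\mathbf C\|^2\}\le C\eta^{-2}h^{-d/2}.$$
Consequently $R=h^{d/2}|\mathbf m^T(\mathbf P-\mathbf C)\boldsymbol\epsilon|/|\mathbf m|$, with $0/0=0$, is negligible. The cross term in $nQ$ is at most $R(|\mathbf m|^2+h^{-d})$ in absolute value.

*Conditional mean.* With $\sigma_i^2=\sigma^2(O_i)$, the conditional mean of $\boldsymbol\epsilon^T\Gamma\boldsymbol\epsilon$ is
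$$\sum_{k,i}c_{ki}^2\sigma_i^2-2\sum_kc_{kI_k}\sigma_{I_k}^2 .$$
Multiply by $h^d$ and replace $c_{ki}$ by $c^0_{ki}=X_k^{*T}A^0_{ki}$. By (5), the error is at most
$$C\eta^{-2}n^{-1}\sum_k\Delta_k|X_k^*|^2(L_{I_k}+W_{I_k}),$$
which is negligible. Put
$$\lambda_1(o)=\sigma^2(o)x^TM(u)^{-1}x,\qquad \lambda_2(o)=x^TM(u)^{-1}\Sigma(u)M(u)^{-1}x .$$
Both have expectation $\Lambda$. Directly from the definition of $c^0_{ki}$,
$$h^d\sum_kc^0_{kI_k}\sigma^2_{I_k}=K_0\sum_k\frac{w_{kI_k}}{n_k}\lambda_1(O_k^*).$$
Lemma 3 with $v_{ki}=w_{ki}^2$ gives, up to a negligible term,
$$h^d\sum_{k,i}(c^0_{ki})^2\sigma_i^2=\tau K_0\,n^{-1}\sum_k\mu_k\lambda_2(O_k^*).$$
The right sides do not depend on $h$. Given a plan with $\bar W\le3$ and $\min_k n_k\ge n/3$, they are weighted sums over independent observations, with weights at most $CW_i^2/n$. By Chebyshev's inequality and Lemma 1, they converge to $K_0\nu\Lambda$ and $\tau K_0\mu\Lambda$. Therefore
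$$Q=\hat\sigma^2+\{1+o_p(1)\}\mathrm{SB}(h)+\{K_0\Lambda(\mu\tau-2\nu)+o_p(1)\}/N .$$
This proves the lemma for cross-validation.

For GCV, the trace is $\sum_kc_{kI_k}/W_{I_k}$. The same replacement gives
$$h^d\,\mathrm{tr}=K_0E\{X^TM(U)^{-1}X\}+o_p(1)=K_0(p+1)+o_p(1).$$
Hence $(1-\mathrm{tr}/n)^{-2}=1+\{2K_0(p+1)+o_p(1)\}/N$. Since $\hat\sigma^2\to E\epsilon^2$, multiplying $Q$ by this factor adds $2\rho$ to $\mu\tau-2\nu$. ∎

### Expansion of the Estimator

In the next two lemmas every fit uses all rows. Put $\bar a=n^{-1}\sum_iW_ia_i$, which converges to $Ea$, and let
$$\mathcal T(h)=n^{-1}\sum_ka_k^*\mathbf e_r^T\mathbf b_k .$$

**LEMMA 5.** *Uniformly over admissible $h$,*
$$\hat\theta(h)=\theta+n^{-1}\sum_iW_i\ell_i+\mathcal T(h)/\bar a+o_p(n^{-1/2}).$$

*Proof.* With $\hat\xi_i=\sum_ka_k^*\mathbf e_r^TA_{ki}$, we have the identity
$$\bar a\{\hat\theta(h)-\theta\}=n^{-1}\sum_iW_ia_i\{\beta_r(U_i)-\theta\}+n^{-1}\sum_i\hat\xi_i\epsilon_i+\mathcal T(h).$$
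The $\hat\xi_i$ do not involve the errors. By taking conditional second moments, it suffices to show that $n^{-1}\sum_i(\hat\xi_i-W_i\xi_i)^2$ is negligible.

Define $\hat\xi_i^0$ in the same way from $A^0_{ki}$. Whenever $1_{ki}=1$, we have $N^{-1}\sum_l1_{li}|X_l^*|^2\le L_{I_k}$. Thus (5) and the Cauchy–Schwarz inequality give
$$(\hat\xi_i-\hat\xi^0_i)^2\le C\eta^{-2}W_i^2|X_i|^2N^{-1}\sum_k1_{ki}\Delta_k^2L_{I_k}.$$
The average over $i$ is at most $C\eta^{-2}n^{-1}\sum_k\Delta_k^2L_{I_k}^2$, which is negligible.

For $W_i\ge1$,
$$\hat\xi_i^0/W_i=N^{-1}\sum_jW_ja_j\bar K\{(U_i-U_j)/h\}\,\mathbf e_r^TM(U_j)^{-1}X_i .$$
Apply Lemma 3, noting that $\int\bar K=1$ and that $f(u)E(a\mid U=u)$ is an entry of $M(u)$. It follows that $\hat\xi^0_{I_k}/W_{I_k}-\xi_{I_k}$ is small. Hence
$$n^{-1}\sum_i(\hat\xi_i^0-W_i\xi_i)^2=n^{-1}\sum_kW_{I_k}\big(\hat\xi^0_{I_k}/W_{I_k}-\xi_{I_k}\big)^2$$
is negligible. ∎

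The next lemma shows that averaging gains a factor $h^\kappa$ in the bias. The addition of two smoothness orders is familiar from quadratic functionals (Giné and Nickl (2008)). Here a window may hold only logarithmically many points, so replacing $G_k^{-1}$ by its limit is too inaccurate. We work with the exact expected weights.

**LEMMA 6.** *Uniformly over admissible $h$,*
$$\mathcal T(h)=O_p\big(\eta^{-2}h^{\min(s,q)+\kappa}\big)+o_p(n^{-1/2}).$$

*Proof.* We may assume that $s\le q$. In this proof we index the fits by observations. Put
$$t_{ij}=(U_j-U_i)/h,\qquad Z_{ij}=z(t_{ij})\otimes X_j,\qquad H(t,x)=K(t)\{z(t)\otimes x\}\{z(t)\otimes x\}^T,$$
so that $G_i=N^{-1}\sum_jW_jH(t_{ij},X_j)$. For positive semidefinite $G$, define
$$J(G)=\min\{1,(2\lambda_{\min}(G)/\eta-1)_+\}\,G^{-1},$$
with $J(G)=0$ if $G$ is singular. Then $\|J\|\le2/\eta$, and $J$ is Lipschitz with constant $8/\eta^2$. On $\mathcal A_h$, $\mathcal T(h)$ equals
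$$\tilde{\mathcal T}=n^{-1}\sum_iW_ia_i\mathbf e_r^T\Pi J(G_i)F_i,\qquad F_i=N^{-1}\sum_jW_jK(t_{ij})Z_{ij}X_j^T\{\beta(U_j)-\beta(U_i)\}.$$

*Step 1: fluctuation.* Setting $W_l=0$ removes the dependence on $O_l$. It deletes the $l$th term, and affects the $i$th term only if $|U_i-U_l|\le h$. For such $i$, we have $|F_i|\le Ch^{s_1}L_l$. The changes in $G_i$ and $h^{-s_1}F_i$ are at most $CW_l|X_l|^2/N$. The total change in $\tilde{\mathcal T}$ is therefore at most
$$Cn^{-1}\eta^{-2}h^{s_1}W_l|X_l|^2L_l^2 .$$
The Efron–Stein inequality and (4) give $E\operatorname{var}(\tilde{\mathcal T}\mid\mathcal P)\le C\eta^{-4}h^{2s_1}/n$. Thus $n^{1/2}\{\tilde{\mathcal T}-E(\tilde{\mathcal T}\mid\mathcal P)\}$ is negligible.

*Step 2: expected weights.* Condition on $\mathcal P$ for the rest of the proof. Then
$$E\tilde{\mathcal T}=\int_{[-1,1]^d}\int_{\mathbb R^d}\Omega(u,t)\{\beta(u+ht)-\beta(u)\}\,du\,dt, \tag{8}$$
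where $\Omega(u,t)$ is the row vector
$$\frac{K(t)f(u)f(u+ht)}{n^2}\sum_{i\ne j}W_iW_j\,E\{a_i\mathbf e_r^T\Pi J(G_i)Z_{ij}X_j^T\mid U_i=u,\ U_j=u+ht\}.$$
Clearly $|\Omega|\le C/\eta$.

For $1\le|\mathbf j|\le q$, the sum $N^{-1}\sum_{j\ne i}W_jK(t_{ij})Z_{ij}X_j^Tt_{ij}^{\mathbf j}$ is the block column of $G_i$ belonging to the monomial $t^{\mathbf j}$. Since $J(G_i)G_i$ is a multiple of the identity, $\Pi J(G_i)$ annihilates this column. Taking expectations given $U_i=u$ yields
$$\int\Omega(u,t)t^{\mathbf j}\,dt=0,\qquad1\le|\mathbf j|\le q. \tag{9}$$

*Step 3: regularity of the expected weights.* We claim that, for $|y|\le h$,
$$\int|\Omega(u+y,t)-\Omega(u,t)|\,du\le C\eta^{-2}\bar Wh^\kappa. \tag{10}$$
For $i\ne j$ with $W_i,W_j\ge1$, define
$$\bar J_u(x,x')=E\,J\Big[N^{-1}\Big\{W_iH(0,x)+W_jH(t,x')+\sum_{l\ne i,j}W_lH\Big(\frac{U_l-u}h,X_l\Big)\Big\}\Big].$$
Let $u,u'\in[h,1-h]^d$, and replace $u$ by $u'$ in one summand at a time. Given the sum $G'$ of all terms other than the $l$th, the expectation over $O_l$ is
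$$J(G')+h^d\int_{[-1,1]^d}f(u+ht')E\{g_{t'}(X)\mid U=u+ht'\}\,dt',$$
where $g_{t'}(x)=J\{G'+N^{-1}W_lH(t',x)\}-J(G')$. The entries of $g_{t'}$ lie in $C\eta^{-2}N^{-1}W_l\,\mathcal G$. By C2, this replacement changes the expectation by at most $C\eta^{-2}n^{-1}W_l|u-u'|^\kappa$. Since $\sum_lW_l=n$,
$$\|\bar J_u(x,x')-\bar J_{u'}(x,x')\|\le C\eta^{-2}|u-u'|^\kappa .$$

The $(i,j)$ term of $\Omega(u,t)$ is $n^{-2}W_iW_jK(t)$ times the integral of
$$a(x)\,\mathbf e_r^T\Pi\bar J_u(x,x')\{z(t)\otimes x'\}x'^T$$
against the two measures $f(u)P(dx\mid U=u)$ and $f(u+ht)P(dx'\mid U=u+ht)$. Because $N\ge1$, the entries of this integrand lie in $C\eta^{-2}W_i|x'|^2\mathcal G$ as functions of $x$, and in $C\eta^{-2}W_j|x|\mathcal G$ as functions of $x'$. Change $\bar J_u$ and the two measures in turn, using C2 for the measures. Summing over $i\ne j$ gives
$$|\Omega(u,t)-\Omega(u',t)|\le C\eta^{-2}\bar W|u-u'|^\kappa .$$
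The remaining values of $u$ that contribute to (10) form a set of measure $O(h)$, on which $|\Omega|\le C/\eta$. Since $\kappa\le1$, this proves (10).

*Step 4: the bias.* By (10) and a change of variable, for bounded $g$ and $|y|\le h$,
$$\Big|\int\Omega(u,t)\{g(u+y)-g(u)\}\,du\Big|\le C\eta^{-2}\bar Wh^\kappa\|g\|_\infty . \tag{11}$$
Let $\beta_h$ be the convolution of $\beta$, at scale $h$, with a smooth compactly supported kernel whose moments of orders $1,\dots,q$ vanish. As $s\le q$, Taylor's formula gives
$$\|\beta-\beta_h\|_\infty\le Ch^s,\qquad\|\partial^{\mathbf j}\beta_h\|_\infty\le Ch^{s-q}\quad(|\mathbf j|=q).$$
By (11), $\beta-\beta_h$ contributes at most $C\eta^{-2}\bar Wh^{s+\kappa}$ to (8). Next, $\beta_h(u+ht)-\beta_h(u)$ equals
$$\sum_{1\le|\mathbf j|\le q}\frac{(ht)^{\mathbf j}}{\mathbf j!}\partial^{\mathbf j}\beta_h(u)+\sum_{|\mathbf j|=q}\frac{q(ht)^{\mathbf j}}{\mathbf j!}\int_0^1(1-v)^{q-1}\{\partial^{\mathbf j}\beta_h(u+vht)-\partial^{\mathbf j}\beta_h(u)\}\,dv .$$
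The first sum contributes zero to (8), by (9). By (11), the second contributes at most $C\eta^{-2}\bar Wh^qh^\kappa h^{s-q}$. Hence
$$|E(\tilde{\mathcal T}\mid\mathcal P)|\le C\eta^{-2}\bar Wh^{s+\kappa}.$$
Together with Step 1 and $\bar W=O_p(1)$, this proves the lemma. ∎

### Proof of Theorem 1

Work in the resample. Let $h_1$ be the smallest grid point with $nh_1^d\ge\log^2n$, so that $nh_1^d\le2^d\log^2n$. By Lemma 2, it is admissible with probability tending to one. By (6),
$$\mathrm{SB}(h_1)=O_p(\eta^{-C}h_1^{2s_1})=o_p\{1/(nh_1^d)\}.$$
Lemma 4 shows that the criterion at $h_1$ is
$$\hat\sigma^2-\{K_0\Lambda|D^*|+o_p(1)\}/(nh_1^d).$$
Since $\mathrm{SB}\ge0$, the criterion at every admissible $h\ge2h_1$ is at least
$$\hat\sigma^2-\{K_0\Lambda|D^*|+o_p(1)\}/(2nh_1^d).$$
Thus $h^*<2h_1$ with probability tending to one.

As $\min(s,q)+\kappa>d/2$, Lemma 6 gives $\mathcal T(h^*)=o_p(n^{-1/2})$. By Lemma 5,
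$$n^{1/2}\Big(\hat\theta^*-\theta-n^{-1}\sum_i\ell_i\Big)=n^{-1/2}\sum_i(W_i-1)\ell_i+o_p(1).$$
By Markov's inequality, the conditional probability, given the data, that the remainder exceeds any fixed positive number tends to zero in probability.

Conditions C1, C3 and C4 give $E\ell=0$, $E\ell^2\ge c$ and $E\ell^4\le C$. Given the data, the leading term is a normalized sum of $n$ independent centered variables. The Berry–Esseen theorem shows that its conditional distribution function is uniformly close to that of $N(0,E\ell^2)$, in probability. The expansion of the quantiles follows. The central limit theorem for $n^{-1/2}\sum_i\ell_i$ then gives the coverage.

Every bound used depends on the distribution only through the constants in C1–C4, and $\Lambda\ge c$ by C3. The convergence is therefore uniform as stated. ∎

### Proof of Theorem 2

By (6) and the law of large numbers, in both the sample and a resample, uniformly over admissible $h$,
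$$\mathrm{SB}(h)=h^{2q+2}\Big\{\int B^TMB+o_p(1)\Big\},\qquad \mathcal T(h)/\bar a=h^{q+1}\{b+o_p(1)\}.$$
The integral is positive because $b\ne0$. Lemma 5 gives, again uniformly,
$$\hat\theta(h)-\theta=h^{q+1}\{b+o_p(1)\}+O_p(n^{-1/2}). \tag{12}$$

Put $h_0=n^{-1/(2q+2+d)}$. If $D>0$, Lemma 4 shows that the sample criterion is
$$\hat\sigma^2+\{1+o_p(1)\}\Big\{h^{2q+2}\int B^TMB+\frac{K_0\Lambda D}{nh^d}\Big\}.$$
With probability tending to one, the grid has an admissible point within a factor of two of $h_0$. Comparison with this point shows that $c\le\hat h/h_0\le C$ with probability tending to one. Since $n^{-1/2}=o(h_0^{q+1})$, (12) proves (a).

If $D^*>0$, the same argument applies to $h^*$. If instead the resample reuses $\hat h$, this bandwidth is admissible there with probability tending to one by Lemma 2, and (12) applies because it is uniform in $h$. In both cases $\hat\theta^*$ is bias dominated under the joint law. By Markov's inequality, so is each of its conditional quantiles. Both endpoints of $\mathcal I$ then lie on the same side of $\theta$ with probability tending to one, which proves (b).

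In (c), Theorem 1 gives the coverage of $\mathcal I$ and shows that its endpoints are $\theta+O_p(n^{-1/2})$. The endpoints of the basic interval are therefore $\theta+2(\hat\theta-\theta)+O_p(n^{-1/2})$. By (a), $n^{1/2}|\hat\theta-\theta|\to\infty$ in probability, and the two remaining claims follow. ∎
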